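# An Exact Law of the Iterated Logarithm for $\mathrm{KL}_{\inf}$ with a Data-Driven Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** On unbounded data, the empirical $\mathrm{KL}_{\inf}$ is nontrivial only if its competing distributions are constrained, for instance by an envelope. Ram and Ramdas (2026) proved a law of the iterated logarithm with constant $1$ for deterministic envelopes, and showed that suitable envelopes can fail to exist even under finite variance. We ask what happens when the envelope is a function of the running maximum of the data. Under a mild condition on the lower tail, and only integrability of the upper tail, we determine the constant exactly. For the sample maximum itself, which gives empirical likelihood, the constant is $1/(\alpha\rho)$ in the domain of attraction of a stable law with index $\alpha>1$ and positivity parameter $\rho$. It is $1$ whenever $\mathbb E[X_+^2/\log\log X_+]<\infty$, and no weaker moment condition suffices. Moving the envelope to the barycenter of the unseen tail brings the constant down to at most $1$ for every integrable law.

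## 1. Introduction

Let $X_1,X_2,\dots$ be independent copies of a nonconstant random variable $X$ with finite mean $\mu$, and let $\widehat P_t$ and $\widehat\mu_t$ be the empirical law and mean. Put $Y=X-\mu$, $Y_i=X_i-\mu$ and $M_t=\max_{i\le t}Y_i$. An *envelope rule* is a nondecreasing function $\beta:\mathbb R\to\mathbb R$ with $\beta(y)\ge y$. It produces the envelope $B_t=\beta(M_t)$ and the projection cost
$$
\mathrm{KL}^{\beta}_{\inf}(\widehat P_t,\mu):=\inf\Big\{\mathrm{KL}(\widehat P_t\|Q):\ Q\in\mathcal P\big((-\infty,\mu+B_t]\big),\ \int x\,dQ(x)\ge\mu\Big\}.
$$
We study
$$
\Lambda_\beta:=\limsup_{t\to\infty}\frac{t\,\mathrm{KL}^{\beta}_{\inf}(\widehat P_t,\mu)}{\log\log t}\in[0,\infty],
$$
which is almost surely constant by the Hewitt–Savage zero-one law. For the smallest rule, $\beta=\mathrm{id}$, the numerator is the one-sided empirical log-likelihood ratio of Owen (1988). We write $\operatorname{LL}y=\log\log\max(y,e^e)$.

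Ram and Ramdas (2026) proved a law of the iterated logarithm (LIL) with constant $1$ for deterministic envelopes of size $o(\sqrt{t/\log\log t})$ that eventually contain the data. They also showed that envelopes of larger order than $\sqrt{t/\log\log t}$ give the constant $0$. By the second Borel–Cantelli lemma, their hypothesis forces $\mathbb E[X^2\operatorname{LL}|X|]<\infty$. An envelope built from the data always contains the data, so it faces no such obstruction. However, it can underestimate the tail that has not yet been observed.

Our main result measures the effect of this underestimation. For $x,\theta>0$, define
$$
Z(x):=\Big(1-\frac Yx\Big)\mathbf 1\{\beta(Y)\le x\}\ge0,\qquad m_x(\theta):=\mathbb E[Z(x)^\theta],\qquad \theta(x):=\sup\{\theta>0:m_x(\theta)\le1\},
$$
and
$$
c_\beta:=\inf\Big\{c>0:\ \int^{\infty}\frac{dx}{x(\log x)^{c\,\theta(x)}}<\infty\Big\},\tag{1}
$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. We prove that $\Lambda_\beta\le c_\beta$ always. Under a mild condition on the lower tail, equality holds whenever $c_\beta\ge1$, which is automatic for the sample maximum. No regularity of the upper tail is needed. In particular, (1) gives the LIL constant of empirical likelihood for every nonnegative integrable law.

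The formula has three main consequences.

1. **Stable tails.** If $X$ is attracted to a stable law of index $\alpha\in(1,2]$ and $\rho=\lim\mathbb P(\widehat\mu_t>\mu)$, then $\Lambda_{\mathrm{id}}=1/(\alpha\rho)$. This is $1/(\alpha-1)$ for Pareto data and $2/\alpha$ for symmetric data.
2. **Moments.** If $\mathbb E[Y_+^2/\operatorname{LL}Y_+]<\infty$, then $\Lambda_\beta\le1$ for every rule. Under any weaker moment condition, every fixed rule can have $\Lambda_\beta=\infty$. Conversely, if $\mathbb E[Y_-^2]<\infty$, then $X$ has all moments of order less than $1+1/\Lambda_{\mathrm{id}}$.
3. **The right envelope.** The rule $\beta(y)=\mathbb E[Y\mid Y>y]$ gives $\Lambda_\beta\le1$ for every integrable law. For a stable upper tail, it multiplies the maximum by $\alpha/(\alpha-1)$, and no other factor gives the constant $1$.

With heavy tails, the cost is not asymptotically quadratic in $\widehat\mu_t-\mu$, so we cannot transfer the LIL of Hartman and Wintner (1941). We treat each value of the dual variable as a killed random walk. The number $\theta(x)$ is that walk's Lundberg exponent, in the language of ruin theory (Asmussen and Albrecher, 2010).

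**Related Work.** The dual form of $\mathrm{KL}_{\inf}$ is due to Honda and Takemura (2010, 2015). When a bound on the support is known, Agrawal and Ramdas (2026) obtain sharp iterated-logarithm bounds from betting mixtures, and Ming et al. (2026) prove an exponential tail bound at fixed sample sizes. Both use the fact that each bet is fair, which fails when the bound is replaced by the sample maximum. Vexler and Zou (2018) construct sequential empirical likelihood tests of power one, and Peng (2004) modifies empirical likelihood to obtain fixed-sample intervals under heavy tails.

The closest analogues for other statistics are the self-normalized LILs of Griffin and Kuelbs (1989) and Shao (1997). The latter finds exact constants in stable domains of attraction. Our moment converse is in the spirit of Strassen (1966). The barycenter function is the one used by Azéma and Yor (1979) for Skorokhod embedding. The exponent $\alpha\rho$ is classical in the fluctuation theory of stable processes (Silverstein, 1980).

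Section 2 proves the upper law, Section 3 the lower law, and Section 4 treats the barycenter envelope. Appendix A contains the deferred proofs, Appendix B the stable case, and Appendix C the moment results. Throughout, $b$ and $C$ denote positive constants that may change from line to line.

## 2. An Upper Law of the Iterated Logarithm for Every Envelope Rule

By Jensen's inequality and Fatou's lemma, for $\theta>0$,
$$
m_x(\theta)\le1\iff\theta\le\theta(x).\tag{2}
$$
In particular, $\theta(\cdot)$ is measurable. For $x>\beta(0)$ we have $Z(x)>1$ on $\{Y<0\}$ and $Z(x)<1$ on $\{Y>0\}$. Hence $\theta(x)$ is finite, and the strict form of Jensen's inequality gives
$$
m_x(1)\ge1\ \Longrightarrow\ \theta(x)\le1.\tag{3}
$$

**Theorem 1.** *For every nonconstant integrable $X$ and every envelope rule $\beta$,*
$$
\boxed{\ \mathbb P\Big(\limsup_{t\to\infty}\frac{t\,\mathrm{KL}^\beta_{\inf}(\widehat P_t,\mu)}{\log\log t}\le c_\beta\Big)=1.\ }
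$$

Let $Z_i(x)$ be $Z(x)$ evaluated at $Y_i$, and put $W_t(x)=\prod_{i\le t}Z_i(x)$. This is the wealth of a bettor who stakes $1/x$ against each observation and is eliminated once the envelope passes $x$. It need not be a supermartingale, but its $\theta(x)$-th power is. The next lemma connects these wealths to the projection cost. Its first part is the Honda–Takemura duality.

**Lemma 2.** *If $B_t>0$, then $t\,\mathrm{KL}^\beta_{\inf}(\widehat P_t,\mu)=L_t:=\sup_{x>0}\log W_t(x)$. Moreover, for $0<x\le x'$,*
$$
\log W_t(x)\le\frac{x'}{x}\log W_t(x').\tag{4}
$$

The first time $t_0$ with $Y_{t_0}>0$ is almost surely finite, and $B_t\ge B_{t_0}>0$ afterwards. We may therefore work with $L_t$. The proof applies Ville's inequality along a geometric grid, as in the stitching method of Howard et al. (2021).

**Proof of Theorem 1.** Assume $c_\beta<\infty$, and fix $c>c_\beta$ and $\eta>0$. With $x=e^u$, the integral in (1) becomes $\int^\infty u^{-c\theta(e^u)}du$. For each large $k$, choose $u_k\in[k\eta,(k+1)\eta]$ at which the integrand is at most its average over that interval. Put $x_k=e^{u_k}$. Then
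$$
\sum_ku_k^{-c\theta(x_k)}<\infty,\qquad x_{k-1}\le x_k\le e^{2\eta}x_{k-1}.
$$
If $\theta(x_k)>0$, then $W_t(x_k)^{\theta(x_k)}$ is a nonnegative supermartingale by (2). Ville's inequality gives
$$
\mathbb P\Big(\sup_t\log W_t(x_k)>c\log u_k\Big)\le u_k^{-c\theta(x_k)},
$$
and this bound is trivial if $\theta(x_k)=0$. So almost surely there is a $k_0$ such that $\log W_t(x_k)\le c\log u_k$ for all $t$ and all $k\ge k_0$.

For large $t$, we split the supremum defining $L_t$ into three ranges.

- If $x\le x_{k_0}$, then $W_t(x)=0$ unless $x\ge B_{t_0}$. In that case (4) bounds $\log W_t(x)$ by $(x_{k_0}/B_{t_0})\,c\log u_{k_0}$, which does not depend on $t$.
- If $x_{k_0}<x\le t^2$, choose $k>k_0$ with $x_{k-1}\le x\le x_k$. Then (4) gives $\log W_t(x)\le e^{2\eta}c\log(2\log t+2\eta)$.
- If $x>t^2$, then $\log W_t(x)\le t^{-2}\sum_{i\le t}|Y_i|$, which tends to $0$ by the strong law.

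Thus $\Lambda_\beta\le e^{2\eta}c$. Let $\eta\downarrow0$ and $c\downarrow c_\beta$. ∎

## 3. A Matching Lower Law for Arbitrary Upper Tails

Ville's inequality is inefficient when the wealth typically overshoots its target by a large amount. The wealth jumps upward only at very negative observations, so the condition we need concerns the lower tail. For $p\in(1,2]$, it reads
$$
\mathbb E\big[(Y_-/x)^p;\,Y_->x\big]\le C\,\mathbb E\big[(Y/x)^2\wedge1\big]\quad\text{for all large }x.\tag{$\mathrm L_p$}
$$
The expectation on the right is at least $\mathbb E[Y^2\wedge1]/x^2$ for $x\ge1$. So $(\mathrm L_2)$ holds whenever $\mathbb E[Y_-^2]<\infty$, and in particular for data bounded below. Appendix B verifies $(\mathrm L_p)$ in every stable domain of attraction with index $\alpha>p$.

**Theorem 3.** *Suppose that $(\mathrm L_p)$ holds and that $c_\beta\in(1/p,\infty]$. Then*
$$
\boxed{\ \mathbb P\Big(\limsup_{t\to\infty}\frac{t\,\mathrm{KL}^\beta_{\inf}(\widehat P_t,\mu)}{\log\log t}=c_\beta\Big)=1.\ }
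$$

For $\beta=\mathrm{id}$, the second hypothesis is automatic. Indeed, $m_x(1)=1+\mathbb E(Y/x-1)_+\ge1$, so (3) gives $c_{\mathrm{id}}\ge1$.

We must show that each bettor wins about as often as Ville's inequality allows, and that different bettors win during disjoint time intervals. The time scales are governed by
$$
h(x):=\mathbb E\big[(Y/x)^2\wedge|Y/x|\big].
$$
The function $xh(x)$ is nonincreasing and tends to $0$, while $x^2h(x)$ is positive and nondecreasing. For irregular tails, $\theta(x)$ can be arbitrarily small. It is therefore important that the constants in the next lemma do not depend on the exponent $\sigma$.

**Lemma 4.** *Assume $(\mathrm L_p)$, and fix $a\in(0,1)$ and $p'\in(0,p)$. There are positive constants $x_*,C_1,\varepsilon$ with the following property. Let $x\ge x_*$ and $\theta(x)/a^2<\sigma\le p'$, and put $N=1/(\sigma h(x))$. Then $N\ge1$, and:*

*(i) $\mathbb P\big(W_s(x/a)^\sigma\ge e^{-1}\big)\ge\frac12$ for every integer $0\le s\le\varepsilon N$;*

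*(ii) $\mathbb P\big(\max_{1\le t\le C_1gN}W_t(x/a)^\sigma\ge e^{g}\big)\ge\varepsilon e^{-g}$ for every $g\ge1$.*

**Proof of Theorem 3.** By Theorem 1, only the lower bound is needed. Fix $c\in(1/p,c_\beta)$ and numbers $1/c<\theta_0<p'<p$. Take any $a\in(0,1)$ with $\theta_0<a^2p'$. We show that $\Lambda_\beta\ge a^4c$.

*Step 1: finding many favorable scales.* Since $\int^\infty u^{-c\theta(e^u)}du=\infty$, we can choose $x_k\in[e^k,e^{k+1}]$, for all large $k$, so that $\sum_kk^{-c\theta(x_k)}=\infty$. The indices with $\theta(x_k)>\theta_0$ contribute a finite amount because $c\theta_0>1$, and we discard them. Among the remaining indices, define
$$
I_j:=\Big\{k:\ \theta(x_k)<\frac{j}{c\log k}\le a^2p'\Big\},\qquad j=1,2,\dots
$$
Every large remaining $k$ lies in $I_j$ for $j=\lfloor c\theta(x_k)\log k\rfloor+1$, and then $k^{-c\theta(x_k)}\le e^{1-j}$. Therefore $\sum_j|I_j|e^{-j}=\infty$. If some $I_j$ is infinite, so are all later ones, because $I_j\setminus I_{j+1}$ is finite. Whether or not this happens, it follows that $|I_j|\ge e^{aj}$ for infinitely many $j$.

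Take such a $j$, large. Every $k\in I_j$ satisfies $\log k\ge j/(2c)$, so these indices are large too. By restricting to one residue class modulo $j$, choose a finite set $J\subset I_j$ with $|J|\ge e^{aj}/j$ whose elements are at least $j$ apart.

*Step 2: separating them in time.* Put $g=a^2j+1$. For $k\in J$, put
$$
\sigma_k=\frac{j}{a^2c\log k},\qquad N_k=\frac1{\sigma_kh(x_k)},\qquad s_k=\lfloor\varepsilon N_k\rfloor,\qquad t_k=s_k+\lfloor C_1gN_k\rfloor.
$$
By the definition of $I_j$, Lemma 4 applies to $(x_k,\sigma_k)$. If $k<l$ are in $J$, then $\sigma_l\le\sigma_k$ and $h(x_l)\le(x_k/x_l)h(x_k)$. Hence $N_l\ge e^{j-1}N_k$, and so $t_k\le s_l$ once $j$ is large.

Since $h(x)\ge b/x^2$ for $x\geq 1$, we also have
$$
t_k\le C\,\frac{\log k}{h(x_k)}\le e^{3k}.\tag{5}
$$
Finally, $\min_{k\in J}s_k\to\infty$ as $j\to\infty$, because $N_k\ge1/(2h(x_k))$.

*Step 3: one of the bettors wins.* Define
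$$
A_k=\Big\{\max_{s_k<t\le t_k}\ \prod_{s_k<i\le t}Z_i(x_k/a)^{\sigma_k}\ge e^g\Big\},\qquad G_k=\big\{W_{s_k}(x_k/a)^{\sigma_k}\ge e^{-1}\big\}.
$$
The events $A_k$, $k\in J$, are independent. By Lemma 4(ii),
$$
\sum_{k\in J}\mathbb P(A_k)\ge\frac{\varepsilon}{j}\,e^{(a-a^2)j-1}\longrightarrow\infty.
$$
Thus $\mathbb P(\bigcup_kA_k)\ge1/2$ for large $j$.

The event that $k$ is the largest index for which $A_k$ occurs depends only on observations after time $s_k$. It is therefore independent of $G_k$. Summing over $k$ and using Lemma 4(i) gives $\mathbb P(\bigcup_k(A_k\cap G_k))\ge1/4$.

On $A_k\cap G_k$, some $t\in(s_k,t_k]$ satisfies
$$
L_t\ge\frac{g-1}{\sigma_k}=a^4c\log k\ge a^4c\,(\log\log t-\log3),
$$
where we used (5). So for every $T$, with probability at least $1/4$, this inequality holds at some $t>T$. Since $\Lambda_\beta$ is deterministic, $\Lambda_\beta\ge a^4c$. Let $a\uparrow1$ and then $c\uparrow c_\beta$. ∎

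## 4. Beyond the Sample Maximum: The Envelope That Restores the Constant One

Enlarging the envelope lowers the projection cost. One might hope that a sufficiently generous rule keeps $\Lambda_\beta$ finite for all laws. No rule does, even among laws that almost have a variance.

**Proposition 5.** *Let $\beta$ be any envelope rule, and let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\liminf_{y\to\infty}\varphi(y)\operatorname{LL}(y)/y^2=0$. Then there is a mean-zero law on $[-1,\infty)$ with $\mathbb E[\varphi(Y_+)]<\infty$ and $\Lambda_\beta=\infty$.*

The rule must therefore depend on the tail, and formula (1) suggests choosing it so that $\theta(x)=1$. This leads to the *barycenter rule*
$$
\beta_*(y):=\begin{cases}\mathbb E[Y\mid Y>y],&\mathbb P(Y>y)>0,\\ y,&\text{otherwise.}\end{cases}
$$
It places the envelope at the center of mass of the part of the distribution lying beyond the sample.

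**Theorem 6.** *For every nonconstant integrable $X$,*
$$
\boxed{\ \mathbb P\Big(\limsup_{t\to\infty}\frac{t\,\mathrm{KL}^{\beta_*}_{\inf}(\widehat P_t,\mu)}{\log\log t}\le1\Big)=1.\ }
$$
*If the law of $X$ has no atoms and satisfies $(\mathrm L_p)$ for some $p\in(1,2]$, then the limit superior equals $1$ almost surely.*

The reason is that under $\beta_*$, the observations that eliminate a bettor would have left that bettor with nonnegative wealth on average. Each $W_t(x)$ is then a supermartingale, as it is for bounded data.

The appendices show that these results are tight. For a stable upper tail, Karamata's theorem gives $\beta_*(y)\sim\alpha y/(\alpha-1)$. Theorem 7 in Appendix B shows that any smaller multiple of the maximum gives a constant above $1$, and any larger multiple gives a constant below $1$. In that setting the multiple can be estimated from the data. Theorem 8 in Appendix C shows that the moment threshold in Proposition 5 is exact, and Theorem 9 recovers moments from the value of the constant.

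## 5. Conclusion

For envelopes built from the running maximum, the LIL constant of the empirical $\mathrm{KL}_{\inf}$ is given by the integral criterion (1). For the sample maximum, it is $1$ slightly beyond finite variance, $1/(\alpha\rho)$ for stable tails, and can be infinite for irregular tails. The barycenter envelope removes the excess over $1$.

Our upper bounds need no condition on the lower tail. Our lower bounds use $(\mathrm L_p)$, and we have not determined the constant without it, or when $c_\beta\le1/p$. It would also be interesting to treat vector-valued data, where the convex hull of the sample replaces the maximum.

## Appendix A. Omitted Proofs

**Proof of Lemma 2.** Translate so that $\mu=0$. For $0\le\lambda\le1/B_t$, let $\ell(\lambda)=\frac1t\sum_i\log(1-\lambda Y_i)$. Then $\log W_t(x)=t\ell(1/x)$ for $x\ge B_t$, and $W_t(x)=0$ otherwise. So $L_t=t\max\ell$.

If $Q$ is feasible and has finite cost, Jensen's inequality gives
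$$
\ell(\lambda)-\mathrm{KL}(\widehat P_t\|Q)\le\log\int(1-\lambda y)\,dQ(y)\le0.
$$
Conversely, let $\lambda$ maximize $\ell$. If $\lambda=0$, then $\ell'(0)\le0$, so $\widehat P_t$ is itself feasible. If $\lambda>0$, then every $1-\lambda Y_i$ is positive, and $\ell'(\lambda)\ge0$ with equality unless $\lambda=1/B_t$. Set
$$
Q=\sum_{i\le t}\frac{\delta_{Y_i}}{t(1-\lambda Y_i)}+\lambda\ell'(\lambda)\,\delta_{B_t}.
$$
The sum has mass $1-\lambda\ell'(\lambda)$ and first moment $-\ell'(\lambda)$. Hence $Q$ is a probability measure with mean $0$, and $\mathrm{KL}(\widehat P_t\|Q)\le\ell(\lambda)$. This proves the duality.

Inequality (4) is trivial if $W_t(x)=0$. Otherwise it follows because $\lambda\mapsto\sum_i\log(1-\lambda Y_i)$ is concave and vanishes at $0$. ∎

The optimal $Q$ charges only the sample and the upper endpoint. A lower endpoint below the data therefore has no effect, and for $\beta=\mathrm{id}$ we obtain empirical likelihood.

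**Proof of Lemma 4.** Constants may depend on the law, $\beta$, $a$, $p$ and $p'$, but not on $x$, $\sigma$ or $g$. Take $x_*>\beta(0)$ so large that $(\mathrm L_p)$ holds and $h(x)\le1/2$ for $x\ge x_*$. Since $\sigma<2$, we have $N\ge1$. Write
$$
y=Y/x,\quad D=\{\beta(Y)>x\},\quad \omega=\mathbb P(D),\quad q=\mathbb E[y^2\wedge1],\quad r=\mathbb E[y;\,y>1],\quad h=h(x).
$$
Then $\{y>1\}\subset D\subset\{y>0\}$, and $(\mathrm L_p)$ gives
$$
\mathbb E[y^2\wedge|y|;\,y\le1]\le Cq,\qquad q\le h\le r+Cq.\tag{6}
$$
Let $U=(1-ay)^\sigma$ on $D^c$ and $U=0$ on $D$. Then $U\le Z(x/a)^\sigma$. With $\delta=\mathbb E[U]-1$, we first prove
$$
b(\omega+\sigma h)\le\delta\le C\sigma h.\tag{7}
$$

*Step 1: $\delta\ge b(\omega+\sigma q)$.* Let $v=Z(x)^{a^2\sigma}$, so that $\mathbb E[v]>1$ by (2). Convexity, together with $v=0$ on $D$, gives
$$
v^{1/a}\ge1+\frac{v-1}{a}+\Big(\frac1a-1\Big)\mathbf 1_D.
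$$
Hence $\mathbb E[Z(x)^{a\sigma}]\ge1+(1/a-1)\omega$.

For $y\le1$, let $\psi(y)=\log(1-ay)-a\log(1-y)$, with $\psi(1)=\infty$. We have $\psi(0)=0$ and
$$
\psi'(y)=\frac{a(1-a)y}{(1-y)(1-ay)},
$$
so $\psi(y)\ge a(1-a)(y^2\wedge1)/8$. On $D^c$ we also have $U\ge(1-a)^2$, and therefore
$$
U-Z(x)^{a\sigma}=U\big(1-e^{-\sigma\psi(y)}\big)\ge b\sigma(y^2\wedge1).
$$
Thus $\delta\ge(1/a-1)\omega+b\sigma\mathbb E[y^2\wedge1;D^c]$. Since $\sigma q\le\sigma\mathbb E[y^2\wedge1;D^c]+2\omega$, Step 1 follows.

*Step 2: the lower bound in (7).* For $y\le1$,
$$
\log(1-ay)\ge-ay-C(y^2\wedge|y|).\tag{8}
$$
Also $U\ge1+\sigma\log(1-ay)$ on $D^c$, and $\mathbb E[-y;D^c]=\mathbb E[y;D]\ge r$. With (6), these give
$$
\delta\ge-\omega+a\sigma r-C\sigma q.
$$
Step 1 now yields $\sigma r\le C\delta$. The lower bound in (7) follows from Step 1 and (6).

*Step 3: the upper bound in (7).* For real $z$ and $0<\sigma\le p$,
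$$
(1-z)_+^\sigma\le1-\sigma z+C\sigma\big(z^2\wedge|z|+|z|^p\mathbf 1\{z<-1\}\big).
$$
For $\sigma\le1$, this holds because concavity bounds the left side by $1-\sigma z+\sigma(z-1)_+$. For $\sigma\ge1$, use Taylor's theorem when $|z|\le1/2$, and bound the left side by $4\max(1,z_-^p)$ otherwise. Taking $z=ay$ and using $\mathbb E[y]=0$ and $(\mathrm L_p)$ gives $\delta\le C\sigma h$. This proves (7). In particular, $\omega\le C/N$.

*Proof of (i).* With probability at least $1-s\omega\ge1-C\varepsilon$, we have $\beta(Y_i)\le x$ for all $i\le s$. Let $\bar y_i=(Y_i/x)\mathbf 1\{|Y_i|\le x\}$. Observations below $-x$ only increase the wealth, so on this event (8) gives
$$
\sigma\log W_s(x/a)\ge-S,\qquad S:=\sigma\Big|\sum_{i\le s}\bar y_i\Big|+C\sigma\sum_{i\le s}\bar y_i^2.
$$
Since $|\mathbb E\bar y_i|\le h$ and $\mathbb E\bar y_i^2\le h$,
$$
\mathbb E[S]\le\sigma\sqrt{sh}+C\sigma sh\le\sqrt{2\varepsilon}+C\varepsilon.
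$$
Markov's inequality proves (i) for small $\varepsilon$.

*Proof of (ii).* For $K\ge2$, let $V=\min(U,K^\sigma)$. If $V\ne U$, then $y<-1$ and
$$
U-V=\sigma\int_K^{1-ay}w^{\sigma-1}dw\le\sigma K^{p'-p}(2|y|)^p.
$$
By $(\mathrm L_p)$, $\mathbb E[U-V]\le CK^{p'-p}\sigma h$. By (7), we can therefore fix $K$ so that $\mathbb E[V]\ge1+b/N$.

Let $V_i$ be $V$ evaluated at $Y_i$, and put $\Pi_t=V_1\cdots V_t\le W_t(x/a)^\sigma$. Let $\tau$ be the first time that $\Pi_t\ge e^g$, so that $\Pi_\tau\le K^2e^g$. Optional stopping of the martingale $\Pi_t/(\mathbb E V)^t$ at $\tau\wedge n$ gives
$$
1\le K^2e^g\,\mathbb P(\tau\le n)+e^g(1+b/N)^{-n}.
$$
For $n=\lfloor C_1gN\rfloor$ and $C_1$ large, the last term is at most $1/2$. This proves (ii) once $\varepsilon\le1/(2K^2)$. ∎

**Proof of Proposition 5.** Start from $y_0=v_0=1$. Given $y_{k-1}$ and $v_{k-1}$, we choose $y_k$ and set
$$
\ell_k=\operatorname{LL}y_k,\qquad \omega_k=\frac{9v_{k-1}\ell_k}{y_k^2},\qquad v_k=v_{k-1}+\omega_ky_k^2.
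$$
The hypothesis on $\varphi$ lets us choose $y_k$ so that
$$
\ell_k\ge4,\qquad y_k/\ell_k\ge2\beta(y_{k-1}),\qquad \omega_k\big(y_k+\varphi(y_k)\big)\le2^{-k-1}.
$$
Let $Y$ equal $y_k$ with probability $\omega_k$ for $k\ge1$, equal $-1$ with probability $\sum_k\omega_ky_k$, and equal $0$ otherwise. Then $\mathbb E[Y]=0$, $\mathbb E[\varphi(Y_+)]<\infty$, and $(\mathrm L_2)$ holds.

Take $x\in[y_k/\ell_k,\,2y_k/\ell_k]$ and $\theta=4/\ell_k\le1$. If $Y\ge y_k$, then $Z(x)=0$ and $\theta Y/x-1\ge1$. Otherwise $\beta(Y)\le x$ and $|Y|\le x/2$, and Taylor's theorem gives $Z(x)^\theta-1+\theta Y/x\ge-2\theta Y^2/x^2$. Therefore
$$
m_x(\theta)-1\ge\omega_k-\frac{2\theta v_{k-1}}{x^2}\ge\omega_k-\frac{8v_{k-1}\ell_k}{y_k^2}>0.
$$
So $\theta(x)<4/\ell_k$ and $(\log x)^{-c\theta(x)}\ge e^{-4c}$. Each of these disjoint intervals contributes at least $e^{-4c}\log2$ to the integral in (1). Hence $c_\beta=\infty$, and Theorem 3 applies. ∎

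**Proof of Theorem 6.** Fix $x>\beta_*(0)$. Since $\beta_*(y)\to0$ as $y\to-\infty$, the set $D=\{y:\beta_*(y)>x\}$ is an upper half-line with a finite endpoint $y_0$. We have
$$
m_x(1)=1+\frac1x\,\mathbb E[Y-x;\,Y\in D],\qquad \mathbb E[Y-x;\,Y>y]=(\beta_*(y)-x)\,\mathbb P(Y>y).
$$
The last expression is nonpositive for $y\notin D$. Take $y=y_0$ if $y_0\notin D$, and let $y\uparrow y_0$ otherwise. In both cases $m_x(1)\le1$. Thus $\theta(x)\ge1$ and $c_{\beta_*}\le1$, and Theorem 1 gives the upper bound.

The same expression is nonnegative for $y\in D$. If there are no atoms, letting $y\downarrow y_0$ gives $m_x(1)\ge1$. By (3), $\theta(x)=1$. Hence $c_{\beta_*}=1$, and Theorem 3 gives equality. ∎

## Appendix B. Applications of Theorem 3 to Stable Tails

Suppose $X$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$. We use the following standard facts (Feller, 1971, Sections VIII.9 and XVII.5; Zolotarev, 1986).

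- If $\alpha=2$, then $V(x)=\mathbb E[Y^2;|Y|\le x]$ is slowly varying, $\mathbb E[|Y/x|^p;|Y|>x]=o(V(x)/x^2)$ for $0\le p<2$, and $\rho=1/2$.
- If $\alpha<2$, then $T(x)=\mathbb P(|Y|>x)$ is regularly varying with index $-\alpha$, the limits $w_\pm=\lim\mathbb P(\pm Y>x)/T(x)$ exist, and
$$
\alpha\rho=\frac\alpha2+\frac1\pi\arctan\Big((w_+-w_-)\tan\frac{\pi\alpha}2\Big)\in[\alpha-1,1].\tag{9}
$$

For $\kappa\ge1$, let $\beta_\kappa(y)=\max(y,\kappa y)$, so that eventually $B_t=\kappa M_t$.

**Theorem 7.** *In this setting,*
$$
\boxed{\ \Lambda_{\mathrm{id}}=\frac1{\alpha\rho}.\ }
$$
*If $\alpha<2$ and $w_+>0$, then $\Lambda_{\beta_\kappa}$ is greater than, equal to, or less than $1$ according as $\kappa$ is less than, equal to, or greater than $\alpha/(\alpha-1)$.*

**Proof.** For the rule $\beta_\kappa$, we have $m_x(\theta)-1=\mathbb E f(Y/x)$, where
$$
f(y)=(1-y)^\theta\,\mathbf 1\{y\le1/\kappa\}-1+\theta y.
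$$
If $\max(1,\theta)<p<\alpha$, then $|f(y)|\le C(y^2\wedge|y|^p)$.

Suppose first that $\alpha=2$. The facts above give $(\mathrm L_p)$ for all $p\in(1,2)$. With Taylor's theorem at $0$, they also give
$$
\frac{x^2(m_x(\theta)-1)}{V(x)}\to\frac{\theta(\theta-1)}2,\qquad 0<\theta<2.
$$
Hence $\theta(x)\to1=\alpha\rho$, and Theorem 3 applies.

Now let $\alpha<2$. On $\mathbb R\setminus\{0\}$, the measures $\mathbb P(Y/x\in\cdot)/T(x)$ converge vaguely to the measure $\nu$ with density $\alpha w_\pm|y|^{-\alpha-1}$ on $\{\pm y>0\}$. Karamata's theorem gives, for $\eta>0$ and $1<p<\alpha$,
$$
\frac{\mathbb E[(Y/x)^2;|Y|\le\eta x]}{T(x)}\to\frac{\alpha\eta^{2-\alpha}}{2-\alpha},\qquad\frac{\mathbb E[|Y/x|^p;|Y|>x/\eta]}{T(x)}\to\frac{\alpha\eta^{\alpha-p}}{\alpha-p}.
$$
The second limit with $\eta=1$ proves $(\mathrm L_p)$. For small $\eta$, the two limits control the contributions near $0$ and $\infty$. Since $f$ is continuous $\nu$-almost everywhere,
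$$
\frac{m_x(\theta)-1}{T(x)}\to\Psi_\kappa(\theta):=\int f\,d\nu,\qquad0<\theta<\alpha.
$$
The function $\Psi_\kappa(\theta)/\theta$ is continuous. It is strictly increasing, because $(z^\theta-1)/\theta$ is strictly increasing in $\theta$ for each $z\ge0$ with $z\neq1$. By (2) and Theorem 3,
$$
\Psi_\kappa(\gamma)=0\text{ for some }\gamma\in(0,\alpha)\quad\Longrightarrow\quad\theta(x)\to\gamma\ \text{ and }\ \Lambda_{\beta_\kappa}=1/\gamma.\tag{10}
$$

Take $\kappa=1$. Integrating by parts twice reduces the two halves of $\Psi_1$ to beta integrals:
$$
\int_0^\infty\frac{(1-y)_+^\theta-1+\theta y}{y^{\alpha+1}}\,dy=\frac{\Gamma(-\alpha)\Gamma(1+\theta)}{\Gamma(1+\theta-\alpha)},\tag{11}
$$
$$
\int_0^\infty\frac{(1+y)^\theta-1-\theta y}{y^{\alpha+1}}\,dy=\frac{\Gamma(-\alpha)\Gamma(\alpha-\theta)}{\Gamma(-\theta)}.
$$
For (11), the calculation applies when $\theta>1$. It extends to all $\theta>0$ because both sides are analytic on $\operatorname{Re}\theta>0$. The reflection formula now gives
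$$
\Psi_1(\theta)=\frac\alpha\pi\,\Gamma(-\alpha)\Gamma(1+\theta)\Gamma(\alpha-\theta)\,\big[w_+\sin\pi(\alpha-\theta)-w_-\sin\pi\theta\big].
$$
With $\theta=\alpha/2+\phi/\pi$, the bracket equals $(w_+-w_-)\sin(\pi\alpha/2)\cos\phi-\cos(\pi\alpha/2)\sin\phi$. By (9), it vanishes at $\theta=\alpha\rho$. So (10) proves the first claim.

For general $\kappa$,
$$
\Psi_\kappa(1)=\int_{y>1/\kappa}(y-1)\,d\nu(y)=w_+\kappa^{\alpha-1}\Big(\frac\alpha{\alpha-1}-\kappa\Big).
$$
If this is zero, (10) gives $\Lambda_{\beta_\kappa}=1$. If it is positive, then $\Psi_\kappa$ has a zero in $[\alpha\rho,1)$, because $\Psi_\kappa\le\Psi_1$. Then (10) gives $\Lambda_{\beta_\kappa}>1$. If it is negative, then $\Psi_\kappa(\theta)<0$ for some $\theta>1$, and Theorem 1 gives $\Lambda_{\beta_\kappa}\le1/\theta<1$. ∎

In the second part of the theorem, $\alpha$ need not be known. Since $\Psi_\kappa(\theta)$ is continuous in $\kappa$, (10) shows that $\Lambda_{\beta_\kappa}\to1$ as $\kappa\to\alpha/(\alpha-1)$. The cost is monotone in the envelope. Hence $B_t=\widehat\alpha_tM_t/(\widehat\alpha_t-1)$ gives the constant $1$ for any strongly consistent estimator $\widehat\alpha_t$. One example is Hill's estimator based on the $\lfloor\sqrt t\rfloor$ largest observations (Deheuvels et al., 1988).

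## Appendix C. What happens near finite variance, and is the moment condition tight?

In this appendix, $m_x$ and $\theta(x)$ refer to $\beta=\mathrm{id}$. Thus $m_x(\theta)-1=\mathbb E f_\theta(Y/x)$, where $f_\theta(y)=(1-y)_+^\theta-1+\theta y$. For $0<\theta<1$, concavity and Taylor's theorem give
$$
|f_\theta(y)|\le C(y^2\wedge|y|),\qquad f_\theta(y)\le(\theta y-1)_+-\frac{\theta(1-\theta)}8\,y^2\,\mathbf 1\{-1\le y\le0\}.\tag{12}
$$
We first show that the threshold in Proposition 5 is exact.

**Theorem 8.** *If $\mathbb E[Y_+^2/\operatorname{LL}Y_+]<\infty$, then $\Lambda_\beta\le1$ for every envelope rule. If $(\mathrm L_p)$ also holds for some $p\in(1,2]$, then $\Lambda_{\mathrm{id}}=1$. In particular, $\Lambda_{\mathrm{id}}=1$ under finite variance.*

**Proof.** Since $\Lambda_\beta\le\Lambda_{\mathrm{id}}$ and $c_{\mathrm{id}}\ge1$, Theorems 1 and 3 reduce the claim to $c_{\mathrm{id}}\le1$.

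Fix $\eta\in(0,1)$ and $c>1/(1-\eta)$. Choose $x_1\ge e^e$ with $\mathbb P(-x_1\le Y<0)>0$, and let $E=\{x\ge x_1:\theta(x)\le1-\eta\}$. The integral in (1) converges off $E$, so it remains to bound it on $E$.

We always have $\theta(x)>0$, since either $m_x(0+)=\mathbb P(Y<x)<1$ or $m_x(1)=1$. For $x\in E$, continuity gives $m_x(\theta(x))=1$. Put $R(z)=\mathbb E(Y-z)_+$. Taking expectations in the second inequality of (12), with $\theta=\theta(x)$, gives
$$
R\big(x/\theta(x)\big)\ge b/x,\qquad x\in E,
$$
where $b=\eta\,\mathbb E[Y^2;-x_1\le Y\le0]/8$. As $R$ is nonincreasing,
$$
\frac{x}{\theta(x)}\le\int_0^\infty\mathbf 1\{x\ge b/R(z)\}\,dz.
$$
Using $e^{-w}\le1/w$ and Tonelli's theorem,
$$
\int_E\frac{dx}{x(\log x)^{c\theta(x)}}\le\frac1c\int_E\frac{x}{\theta(x)}\,\frac{dx}{x^2\operatorname{LL}x}\le\frac1{cb}\int_0^\infty\frac{R(z)}{\operatorname{LL}(b/R(z))}\,dz,
$$
where the last integrand is $0$ if $R(z)=0$.

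Now $R(z)\le\mathbb E[Y_+^{3/2}]z^{-1/2}$, so $\operatorname{LL}(b/R(z))\ge\frac12\operatorname{LL}z$ for large $z$. Finally,
$$
\int_0^\infty\frac{R(z)}{\operatorname{LL}z}\,dz\le\mathbb E\Big[Y_+\int_0^{Y_+}\frac{dz}{\operatorname{LL}z}\Big]\le C\,\mathbb E\Big[\frac{Y_+^2}{\operatorname{LL}Y_+}\Big]<\infty.
$$
Hence $c_{\mathrm{id}}\le1/(1-\eta)$ for every $\eta\in(0,1)$. ∎

The converse below needs no regularity of the upper tail. By Theorem 7, Pareto laws show that its range of exponents cannot be enlarged.

**Theorem 9.** *If $\mathbb E[Y_-^2]<\infty$, then $\mathbb E|Y|^r<\infty$ for every $0<r<1+1/\Lambda_{\mathrm{id}}$.*

**Proof.** By Theorem 3, $\Lambda_{\mathrm{id}}=c_{\mathrm{id}}\ge1$. So it suffices to show that $\mathbb E[Y_+^r]=\infty$ with $r\in(1,2)$ implies $c_{\mathrm{id}}\ge1/(r-1)$.

Fix $\theta\in(r-1,1)$ and $r<r_1<r_2<s<1+\theta$. Define
$$
H(u)=\mathbb E\big[(Y_+e^{-u})^2\wedge(Y_+e^{-u})\big],\qquad F(u)=\mathbb E f_\theta(Y_+e^{-u}),\qquad G(u)=r_2u+\log H(u).
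$$
By (12) and $\mathbb E[Y_-^2]<\infty$,
$$
|F(u)|\le CH(u),\qquad F(u)-Ce^{-2u}\le m_{e^u}(\theta)-1\le F(u).\tag{13}
$$

*Step 1: a positive average.* Let $k(y)=\int_y^\infty f_\theta(z)z^{-s-1}dz$. Formula (11) with $\alpha=s$ gives $k(0)>0$, because $\Gamma(-s)>0$ and $s<1+\theta$. The function $f_\theta$ is nonpositive on $[0,1/\theta]$ and equals $\theta z-1>0$ beyond. So $k$ is positive on $[0,\infty)$, and $k(y)\sim\theta y^{1-s}/(s-1)$ as $y\to\infty$. Consequently, for $y>0$,
$$
\int_0^\infty f_\theta(ye^v)e^{-sv}dv=y^sk(y)\ge b_0(y^2\wedge y)
$$
with a constant $b_0>0$. Since $s>1$ and $Y$ is integrable, Fubini's theorem gives
$$
\int_0^\infty F(u-v)e^{-sv}dv\ge b_0H(u)\quad\text{for all }u.\tag{14}
$$

*Step 2: localizing the average.* Call $u$ a *record* if $G(u)\ge0$ and $G(u')\le G(u)$ for all $u'\le u$. At a record, (13) gives
$$
|F(u-v)|e^{-sv}\le Ce^{-(s-r_2)v}H(u),\qquad v\ge0.
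$$
We can therefore fix $A$, independent of the record, so that the range $v>A$ contributes at most $b_0H(u)/4$ to (14). At a record we also have $H(u)\ge e^{-r_2u}$, which dominates $e^{-2u}$. So (13) gives, for all large records,
$$
\int_0^A\big(m_{e^{u-v}}(\theta)-1\big)e^{-sv}dv\ge\tfrac12b_0H(u).
$$
The integrand is at most $CH(u)$. By (2), the set $\{w\in[u-A,u]:\theta(e^w)<\theta\}$ therefore has Lebesgue measure at least $b_0/(2C)$.

*Step 3: counting records.* For $v\ge0$ we have $e^{-2v}\le H(u+v)/H(u)\le e^{-v}$, so $G$ is $1$-Lipschitz. The bound $H(u)\le e^{-u}\mathbb E[Y_+]$ shows that $G(u)\to-\infty$ as $u\to-\infty$.

The integral $\int_{\mathbb R}e^{ru}H(u)\,du$ is a positive multiple of $\mathbb E[Y_+^r]=\infty$, and its part over $u<0$ is finite. Hence $H(U)\ge e^{-r_1U}$ for arbitrarily large $U$. For these $U$, we have $G(U)\ge(r_2-r_1)U$.

The first points at which $G$ reaches $A,2A,3A,\dots$ are records, and they are at least $A$ apart. At least $\lfloor(r_2-r_1)U/A\rfloor$ of them lie at or below $U$. By Step 2, the set $\{w\in[1,U]:\theta(e^w)<\theta\}$ has measure at least $bU$ for arbitrarily large $U$. Along these $U$, for every $c<1/\theta$,
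$$
\int_1^Uw^{-c\theta(e^w)}dw\ge bU^{1-c\theta}\longrightarrow\infty.
$$
Thus $c_{\mathrm{id}}\ge1/\theta$. Letting $\theta\downarrow r-1$ completes the proof. ∎
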